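# Shapley Curves Gain or Lose a Derivative: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far low intrinsic dimension can improve the estimation of Shapley curves. The response depends on $d$ covariates through an $r$-dimensional index and a link function of smoothness $\beta$. We derive matching upper and lower minimax bounds with constants free of the sample size $n$ and of $d$. For large $d$, the risk relative to the size of the curves does not follow the regression rate $n^{-2\beta/(2\beta+r)}$. In every regular factor design it is of order $n^{-2(\beta-1)/(2\beta+r)}$, the rate for the gradient of the link, so Lipschitz links admit no uniformly consistent estimator. For independent Gaussian covariates it is of order $n^{-2(\beta+1)/(2\beta+r)}$ when $r\ge3$, and it is parametric for a single index. For equicorrelated covariates we obtain the whole transition between the two regimes.

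## 1 Introduction

Flexible regression methods are commonly interpreted through Shapley values, which divide a conditional mean among the covariates. Viewed as functions of the covariates, the population versions of these values are the *Shapley curves* of Miftachov, Keilbar and Härdle (2022). For twice differentiable regression functions and fixed $d$, these authors show that the curves can be estimated at the rate $n^{-4/(4+d)}$ of Stone (1982). The mean integrated squared error (MISE) of their component-based estimator is asymptotically $d^{-2}$ times that of the regression fit. For large $d$ they suggest exploiting an intrinsic dimension $r$, and they note that the regression rate $n^{-4/(4+r)}$ carries over when the covariates are independent.

Two later papers are closest to ours. Whitehouse, Sawarni and Syrgkanis (2026) prove upper bounds for learning the marginal version of the curves by empirical risk minimization. Karakulev and Singh (2026) compare the minimax errors of prediction and of *global* Shapley importance, with a known design and noiseless binary labels. The largest gap they find is logarithmic. Neither paper gives lower bounds for local Shapley curves.

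We ask whether the regression rate is the right rate for the curves when there are many covariates. The curves themselves may shrink as $d$ grows, so we also report the risk relative to their size. For $\beta=2$, $d\ge n$ and large $n$, our results read as follows.

| Target | Relative minimax MISE | Case $r=1$ |
|---|---|---|
| Shapley curves, independent Gaussian design | $n^{-1}+n^{-6/(4+r)}$, times $\log n$ if $r=2$ | $n^{-1}$ |
| Regression function, either design | $n^{-4/(4+r)}$ | $n^{-4/5}$ |
| Shapley curves, factor design | $n^{-2/(4+r)}$ | $n^{-2/5}$ |

The suggested rate can thus be improved by a power of $n$ under independence. Under factor dependence, no estimator achieves a relative risk of smaller order than its square root. The design is treated as known, as in the analysis of the integration-based estimator by Miftachov et al. (2022). The lower bounds hold a fortiori when it is unknown.

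We make two contributions. The first is structural: up to a scale factor and logarithms, passing from a link to its Shapley curves acts like integration under independence and like differentiation under factor dependence. The second is statistical: we turn this into minimax rates that are sharp in $n$ and $d$, including all logarithms.

Several ingredients come from elsewhere. The equal division of ANOVA terms under independence is well known (Owen, 2014; Herren and Hahn, 2022; Morales, 2025). Our lower bounds combine the potential of Hart and Mas-Colell (1989) with a Cramér–Rao argument. In data valuation, where the players are data sets, Agussurja, Xu and Low (2022) connect Shapley values to Fisher information, and Tamine et al. (2026) study the limit of many players. The two exponents are familiar from derivative estimation (Stone, 1982) and from estimation in Wasserstein distance (Niles-Weed and Berthet, 2022).

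Section 2 introduces the model, two general tools and examples. Section 3 presents the estimators and the main theorems. Section 4 treats equicorrelated covariates, and Section 5 concludes. Proofs are in the appendix.

## 2 A Minimax Perspective on Shapley Curves

### 2.1 Model Setup and Notation

Let $X\in\mathbb R^d$ be the covariates and $Z\in\mathbb R^r$ an index, with known joint law. The index may be latent or a function of $X$. We observe $n$ independent copies of $(X,Y)$, where
$$Y=g(Z)+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2)\text{ independent of }(X,Z),\quad\sigma>0 .$$
The regression function is $m(x)=\mathsf E\{g(Z)\mid X=x\}$. For $s\subseteq N=\{1,\dots,d\}$ put $m_s=\mathsf E\{m(X)\mid X_s\}$. The Shapley curves are
$$\phi_j=\sum_{s\subseteq N\setminus j}\frac1d\binom{d-1}{|s|}^{-1}(m_{s\cup j}-m_s),\qquad j\in N .$$
They are linear in $g$ and sum to $m-\mathsf E m$. We measure their size by
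$$\|m\|_{\rm Sh}^2=\sum_{j=1}^d\mathsf E\,\phi_j(X)^2,$$
and write $\|g\|_{\rm Sh}$ for the same quantity. The norm $\|\cdot\|$ is the $L^2$ norm under the law of $Z$, and $|\cdot|$ is the Euclidean norm.

Let $Q=[0,1]^r$ and $Q'=[-1,2]^r$. For $\beta\ge1$, let $\mathcal G_\beta$ consist of the functions on $\mathbb R^r$ that vanish outside $Q$ and have $\beta$-Hölder norm at most one. For integer $\beta$, the derivatives of order $\beta-1$ are required to be Lipschitz. Define
$$R_n=\inf_{\widehat\phi}\sup_{g\in\mathcal G_\beta}\sum_{j=1}^d\mathsf E\int(\widehat\phi_j-\phi_j)^2\,dP_X,\qquad R_0=\sup_{g\in\mathcal G_\beta}\|g\|_{\rm Sh}^2 .$$
Since $R_0$ is the worst-case risk of reporting zero, we call $R_n/R_0$ the *relative* minimax risk. Throughout,
$$h=n^{-1/(2\beta+r)},$$
so the regression rate is $h^{2\beta}$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $r,\beta,\sigma$ and the constant $A\ge1$ in the assumptions below.

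### 2.2 The Size of Population Shapley Curves

Let $V_k$ be the average of $\operatorname{Var}(m_s)$ over all sets of size $k$. It increases from $V_0=0$ to $V_d=\operatorname{Var}(m)$.

**Proposition 1.** *For every law of $X$ and every square integrable $m$, the following hold.*

*(i)* $\displaystyle\|m\|_{\rm Sh}\le d^{-1/2}\sum_{k=1}^d(V_k-V_{k-1})^{1/2}$.

*(ii) Let $w=\sum_{s\ne\emptyset}|s|^{-1}\binom d{|s|}^{-1}m_s$. Then $w-\phi_j$ is a function of $X_{-j}$ for every $j$, and*
$$\operatorname{Cov}(m,w)=\sum_{k=1}^d\frac{V_k}k .$$

The function $w$ is the Hart–Mas-Colell potential. Part (i) will give our upper bounds and part (ii) our lower bounds. Additivity of the curves, part (i) and the Cauchy–Schwarz inequality yield
$$d^{-1}\operatorname{Var}(m)\le\|m\|_{\rm Sh}^2\le\operatorname{Var}(m).\tag{1}$$
For fixed $d$ and a known design, the curves and the centered regression function therefore have the same minimax rate. The factor $d^{-2}$ per curve found by Miftachov et al. (2022) corresponds to the left end of (1). For large $d$, slowly and rapidly varying links can lie at very different places in this range.

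### 2.3 Examples

**Example 1: Independent Covariates.** Write $m=\sum_s m^{(s)}$ for the ANOVA decomposition. Then $\phi_j=\sum_{s\ni j}m^{(s)}/|s|$, and hence
$$\|m\|_{\rm Sh}^2=\sum_{s\neq\emptyset}\operatorname{Var}(m^{(s)})/|s| .$$
A rapidly oscillating function of $d^{-1/2}\sum_jX_j$ consists mostly of interactions of high order. The features of the link that are hardest to estimate are thus damped the most.

**Example 2: Noisy Measurements of One Factor.** Let $X_j=Z+\xi_j$, with $Z,\xi_1,\dots,\xi_d$ independent standard normal, and let $g(z)=z$. Then $m_s=\sum_{j\in s}x_j/(1+|s|)$. With $\bar x_{-j}$ the mean of the other coordinates,
$$\phi_j(x)=\frac{\bar x_{-j}}{d+1}+\frac{x_j-\bar x_{-j}}d\sum_{k=2}^{d+1}\frac1k .$$
The first term is an equal share of the prediction. The second is larger by a factor of order $\log d$, and it is proportional to the measurement noise times the slope of the link. This suggests that estimating the curves requires estimating $\nabla g$.

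## 3 Estimators and Minimax Rates

Our estimators are integration-based: we construct a pilot $\widehat g$ and report its exact Shapley curves.

Fix an orthonormal tensor Daubechies basis of $L^2(\mathbb R^r)$ with more than $\beta+1$ continuous derivatives and vanishing moments. Choose its coarsest level $\ell_0$ so large that every basis function whose support meets $Q$ is supported inside $Q'$, and that the number of wavelets of level $\ell\ge\ell_0$ supported in $Q$ is $\asymp2^{\ell r}$. Put $J=\ell_0+\lfloor\log_2(1/h)\rfloor$. Let $\Psi$ be the vector of all scaling functions and wavelets of level at most $J$ whose support meets $Q$. It has $\asymp h^{-r}$ entries. Both pilots have the form $\widehat g=\widehat\theta^\top\Psi$.

### 3.1 Factor Designs

Here $Z$ is latent, and each covariate carries a bounded amount of information about it.

**Assumption 1.**

(i) $Z$ has a density $f_Z\le A$. On $Q'$ it is $A$-Lipschitz and at least $1/A$.

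(ii) Given $Z=z$, the covariates are independent with densities $p_j(\cdot\mid z)$. These are continuously differentiable in quadratic mean in $z\in\mathbb R^r$, with scores $S_j$ satisfying $\mathsf E_z|S_j|^2\le A$.

(iii) For every Lipschitz $u$ and $0\le k\le d$, the average of $\mathsf E\operatorname{Var}\{u(Z)\mid X_s\}$ over $|s|=k$ is at most $A\|\nabla u\|^2/(k+1)$.

Part (iii) says that $k$ random covariates locate $Z$ to within about $k^{-1/2}$.

The assumption covers the usual generalized linear factor models. Let $p_j(x\mid z)\propto\exp(x\,a_j^\top z)$ with respect to a measure $\nu$ that is standard normal, uniform on $\{0,1\}$, or uniform on $[0,1]$. Let the loadings $a_j$ be bounded, with $d^{-1}\sum_ja_ja_j^\top\succeq cI$ for a fixed $c>0$. Let $Z$ be standard normal conditioned on $Q'$; for normal $\nu$ the conditioning may be dropped. Section A.3 verifies Assumption 1 in these models, with $A$ free of $d$. For $\nu$ uniform on $[0,1]$, both $m$ and the density of $X$ are smooth on $[0,1]^d$, and the density is positive. The assumptions of Miftachov et al. (2022) then hold for every $d$.

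Put $\bar\Psi(x)=\mathsf E\{\Psi(Z)\mid X=x\}$ and $\Gamma=\mathsf E\{\bar\Psi(X)\bar\Psi(X)^\top\}$, and define
$$\widehat\theta=\Gamma^{-1}\frac1n\sum_{i=1}^nY_i\bar\Psi(X_i).\tag{2}$$

**Theorem 2.** *There is a constant $C_0$ such that, for every design satisfying Assumption 1 and all $n,d$ with $d\ge C_0h^{-2}$,*
$$R_n\asymp\frac{\log^2(dh^2)}d\,n^{-\frac{2(\beta-1)}{2\beta+r}},\qquad R_0\asymp\frac{\log^2d}d .$$
*The estimator based on (2) attains this rate. The lower bound holds even if $Z_1,\dots,Z_n$ are observed. The minimax MISE for $m$ in the same model is $\asymp n^{-2\beta/(2\beta+r)}$.*

For $d\ge n$ and large $n$ we obtain
$$R_n/R_0\asymp n^{-\frac{2(\beta-1)}{2\beta+r}} .$$
When $\beta=1$, no estimator improves on reporting zero by more than a constant factor, although $m$ is estimable at the rate $n^{-2/(2+r)}$.

The theorem is also informative without normalization. At $d\asymp h^{-2}$ it gives $R_n\asymp h^{2\beta}$. This is the right end of (1), and it is $d$ times larger than a factor $d^{-2}$ per curve would give.

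The proof is in Section A.3. Its main step is the identity
$$\nabla_z\,\mathsf E(w\mid Z=z)=\sum_{j=1}^d\mathsf E_z(\phi_jS_j).$$
Each subset size $k$ that is large enough to resolve $g$ contributes about $g/k$ to the potential $w$. The left side therefore behaves like $\nabla g$ times a harmonic sum, and the right side is controlled by the size of the curves.

### 3.2 Gaussian Index Designs

We next consider a family in which the strength of the dependence varies continuously.

**Assumption 2.** $X\sim N\big(0,I_d+(\kappa-1)UU^\top\big)$ and $Z=\kappa^{-1/2}U^\top X$, where $1\le\kappa\le Ad$. The $d\times r$ matrix $U$ has orthonormal columns, and its rows satisfy $|U_j|^2\le A/d$.

Then $Z$ is standard normal, and $\kappa=1$ corresponds to independent covariates. Write $g=\sum_{q\ge0}g_q$ for the expansion into Hermite polynomials of total degree $q$, and define
$$\Lambda(t)=\frac1d+\frac t\kappa\log^2\Big(1+\frac\kappa t\Big),\qquad t\ge1 .$$

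**Theorem 3.** *Under Assumption 2, every square integrable link satisfies*
$$\|g\|_{\rm Sh}^2\asymp\sum_{q\ge1}\Lambda(q)\,\|g_q\|^2 .$$

Recall that $\|\nabla g\|^2=\sum_qq\|g_q\|^2$. For $q\le\kappa$ the weight is $q/\kappa$ up to logarithms, which amounts to one derivative. For $\kappa\le q\le\kappa d$ it is of order $\kappa/q$, which amounts to one integration. The left end of (1) takes over at degree $\kappa d$.

The index is now observed, and we use
$$\widehat\theta=\frac1n\sum_{i=1}^n\frac{Y_i\Psi(Z_i)}{f_Z(Z_i)}.\tag{3}$$

**Theorem 4.** *Under Assumption 2, for all $n$, $d$ and $\kappa$,*
$$R_n\asymp\frac1n\sum_{\ell\ge0:\ 2^\ell\le1/h}2^{\ell r}\Lambda(4^\ell),\qquad R_0\asymp\frac{\log^2(1+\kappa)}\kappa .$$
*The estimator based on (3) attains this rate. In particular, for independent covariates $R_0\asymp1$ and*
$$R_n\asymp\frac{n^{-\frac{2\beta}{2\beta+r}}}d+\begin{cases}n^{-1},&r=1,\\ n^{-1}\log(1+n),&r=2,\\ n^{-\frac{2(\beta+1)}{2\beta+r}},&r\ge3 .\end{cases}$$

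Under independence and for large $d$, the summed error of all $d$ curves is thus smaller than the regression error by a power of $n$. Part of this gain survives when the index has to be estimated.

**Proposition 5.** *Let Assumption 2 hold with $r=1$, $\kappa=1$ and unknown $U$. Restrict $\mathcal G_\beta$ to links with $\mathsf Eg'(Z)\ge1/A$. Then some estimator of the curves has summed MISE*
$$\lesssim d/n+d^{-1}n^{-\frac{2\beta}{2\beta+1}},$$
*uniformly in $U$ and $g$. For $\beta=2$ and $d\asymp n^{1/10}$, this is $n^{-9/10}$.*

This is faster than the one-dimensional regression rate $n^{-4/5}$, which Miftachov et al. (2022) obtain for Shapley curves in additive models.

## 4 Application to Equicorrelated Covariates

The simulations of Miftachov et al. (2022) use Gaussian covariates with a common correlation $\rho\in\{0,0.8\}$. Consider this design in dimension $d$, with any $\rho\in[0,0.8]$, and let $Z$ be the standardized sum of the covariates. Rescaling the covariates does not affect the curves. Hence Assumption 2 holds with $r=1$, $A=5$ and
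$$\kappa=1+\frac{d\rho}{1-\rho}.$$

**Corollary 6.** *In this design, with $\beta=2$,*
$$R_n\asymp\begin{cases}d^{-1}n^{-4/5}+\kappa^{1/2}n^{-1},&\kappa\le n^{2/5},\\[2pt] \kappa^{-1}n^{-2/5}\log^2(1+\kappa n^{-2/5}),&\kappa\ge n^{2/5}.\end{cases}$$

The law of $(Z,Y)$, and with it the regression problem, does not depend on $\rho$ or $d$. Yet for $d\ge n$ the relative risk for the curves is of order $n^{-1}$ at $\rho=0$, and of order $n^{-2/5}$ at any fixed $\rho>0$. For $\kappa=n^a$ with $0<a\le2/5$, it is of order $n^{3a/2-1}/\log^2n$. Every exponent between $2/5$ and $1$ therefore occurs.

The corollary also shows how long the factor $d^{-2}$ per curve remains attainable in this model. We have $R_n\asymp d^{-1}n^{-4/5}$ exactly when $d\lesssim n^{1/5}$ for $\rho=0$, and exactly when $d\lesssim n^{2/15}$ for $\rho=0.8$.

**Remark 7.** A pilot that is rate-optimal for regression need not give useful curves. Take $\rho=0.8$, and add to an optimal pilot $n^{-1/2}$ times the normalized Hermite polynomial of degree $d$. The regression rate is unchanged. By Theorem 3, the added curves have relative squared size $\asymp d/(n\log^2d)$, which diverges for $d=n^2$.

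## 5 Conclusion

With few covariates, Shapley curves inherit the rate of the regression function. With many covariates and a low-dimensional index, their relative rate is governed by the dependence among the covariates. It improves by up to one derivative in independent Gaussian designs, and it deteriorates by one derivative in every regular factor design. The deterioration is a property of the estimand, so it affects component-based and integration-based estimators alike. Our upper bound for factor designs uses the law of $(X,Z)$. We have not determined the additional cost of estimating that law.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Write $\phi_j=d^{-1}\sum_{k=1}^dD_{jk}$, where $D_{jk}$ is the average of $m_{s\cup j}-m_s$ over $s\subseteq N\setminus j$ with $|s|=k-1$. We have
$$\mathsf E(m_{s\cup j}-m_s)^2=\operatorname{Var}(m_{s\cup j})-\operatorname{Var}(m_s).$$
Jensen's inequality therefore gives $\sum_j\mathsf ED_{jk}^2\le d(V_k-V_{k-1})$. The triangle inequality over $k$ proves (i).

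If $j\in s$ and $|s|=k$, the coefficient of $m_s$ in $\phi_j$ is $d^{-1}\binom{d-1}{k-1}^{-1}=k^{-1}\binom dk^{-1}$. This equals its coefficient in $w$. Hence $w-\phi_j$ involves only sets without $j$. The covariance formula follows from $\operatorname{Cov}(m,m_s)=\operatorname{Var}(m_s)$. ∎

### A.2 Auxiliary Results

**Block bounds.** By the Cauchy–Schwarz inequality, the terms $k'<k\le k''$ in Proposition 1(i) contribute at most
$$\{(k''-k')(V_{k''}-V_{k'})/d\}^{1/2}.\tag{S1}$$
Suppose that $V_d-V_k\le a^2\min(1,K/k)$ for $0\le k\le d$, where $K\ge1$. Then
$$\|m\|_{\rm Sh}^2\lesssim a^2\,\frac Kd\log^2\Big(2+\frac dK\Big).\tag{S2}$$
For $K\ge d$ this follows from (1). Otherwise use the blocks with endpoints $0,\lceil K\rceil,2\lceil K\rceil,4\lceil K\rceil,\dots,d$. There are at most $2+\log_2(d/K)$ of them, and each contributes at most $a(2K/d)^{1/2}$.

**Matrix Chernoff bound.** Let $M_1,\dots,M_d$ be positive semidefinite $r\times r$ matrices of norm at most $B$, with average $\succeq\mu I$. For a uniformly random set $s$ of size $k$, Theorem 2.2 of Tropp (2011) gives
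$$\mathsf P\Big\{\lambda_{\min}\Big(\sum_{j\in s}M_j\Big)\le\frac{k\mu}2\Big\}\le r\,e^{-k\mu/(8B)}.\tag{S3}$$

**Wavelet estimates.** Under either assumption, $f_Z$ is bounded, and it is Lipschitz and bounded below on $Q'$. The Poincaré inequality $\operatorname{Var}b(Z)\lesssim\|\nabla b\|^2$ also holds; under Assumption 1 it is part (iii) with $k=0$.

We use the following standard facts (Meyer, 1992). Let $u$ be a combination of basis functions of level at most $\ell$, supported in $Q'$, with coefficient vector $\theta$. Then
$$\|u\|\asymp|\theta|,\qquad\|\nabla u\|\lesssim2^\ell|\theta|.\tag{S4}$$
For $g\in\mathcal G_\beta$, the vector of coefficients of level $\ell$ has length $\lesssim2^{-\ell\beta}$. With $\theta_g=\int g\Psi\,dz$ and $\Pi g=\theta_g^\top\Psi$,
$$\|g-\Pi g\|+h\|\nabla(g-\Pi g)\|\lesssim h^\beta.\tag{S5}$$

Define $\|u\|_{-1}=\sup_b\operatorname{Cov}\{u(Z),b(Z)\}$ over Lipschitz $b$ with $\|\nabla b\|\le1$. Each tensor wavelet has a factor with integral zero, so it is a partial derivative of a function supported in the same cube. A combination $u$ of wavelets of level exactly $\ell$, supported in $Q'$, can therefore be written as $\operatorname{div}v$, where $v$ is supported in $Q'$ and $\int|v|^2\lesssim4^{-\ell}|\theta|^2$. Integration by parts and the Poincaré inequality give
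$$|\operatorname{Cov}(u,b)|=\Big|\int v^\top\{f_Z\nabla b+(b-\mathsf Eb)\nabla f_Z\}\,dz\Big|\lesssim2^{-\ell}|\theta|\,\|\nabla b\| .$$
Summing over the levels above $J$ yields
$$\|g-\Pi g\|_{-1}\lesssim h^{\beta+1}.\tag{S6}$$
For a single wavelet $\psi$ of level $\ell$ supported in $Q'$, we have
$$\operatorname{Var}\psi(Z)\asymp1,\qquad\|\nabla\psi\|\lesssim2^\ell,\qquad\|\psi\|_{-1}\lesssim2^{-\ell}.\tag{S7}$$
The lower bound on the variance holds because $\int_{Q'}(\psi-c)^2dz\ge1$ for every constant $c$.

**A general lower bound.** Let $\mathcal B$ be the set of wavelets of levels $\ell_0,\dots,J$ that are supported in $Q$. Under either assumption,
$$R_n\gtrsim\frac1n\sum_{\psi\in\mathcal B}\|\psi\|_{\rm Sh}^2,\tag{S8}$$
even if the $Z_i$ are observed.

To prove this, let $g=\sum_{\psi\in\mathcal B}\theta_\psi\psi$. Take the $\theta_\psi$ independent with density $\tau^{-1}\cos^2\{\pi t/(2\tau)\}$ on $[-\tau,\tau]$, where $\tau=cn^{-1/2}$. The Hölder norm of $g$ is
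$$\lesssim\tau\sum_{\ell\le J}2^{\ell(\beta+r/2)}\lesssim c,$$
so $g\in\mathcal G_\beta$ for a small constant $c$.

The prior has Fisher information $\pi^2\tau^{-2}I$. The sample $(X_i,Z_i,Y_i)_{i\le n}$ has Fisher information $n\sigma^{-2}(\mathsf E\psi\psi')_{\psi,\psi'\in\mathcal B}\preceq CnI$. By the matrix inequality of Van Trees (1968), the Bayes error covariance matrix dominates the inverse of the sum of these two matrices. Hence $\mathsf E\operatorname{Cov}(\theta\mid\text{data})\succeq c'n^{-1}I$.

The curves are linear in $\theta$. Their Bayes risk therefore equals $\operatorname{tr}\{G\,\mathsf E\operatorname{Cov}(\theta\mid\text{data})\}$, where $G$ is the Gram matrix of $\mathcal B$ for $\|\cdot\|_{\rm Sh}$. This is at least $c'n^{-1}\operatorname{tr}G$, which proves (S8).

The same argument bounds the minimax MISE for $m$ from below, with $\|\psi\|_{\rm Sh}^2$ replaced by $\operatorname{Var}[\mathsf E\{\psi(Z)\mid X\}]$.

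### A.3 Proof of Theorem 2

For a Lipschitz link $u$, the law of total variance and Assumption 1(iii) give
$$V_d-V_k\le\operatorname{Var}u(Z)-V_k\le\min\Big\{\|u\|^2,\frac{A\|\nabla u\|^2}{k+1}\Big\}.\tag{S9}$$

*Lower bounds.* Take as link a wavelet $\psi\in\mathcal B$ of level $\ell$. Let $w$ be its potential, which is bounded, and put $b(z)=\mathsf E_z w$. Differentiability in quadratic mean gives $\nabla b(z)=\sum_j\mathsf E_z(wS_j)$. In particular, $b$ is Lipschitz.

Given $Z=z$, the score $S_j$ has mean zero and is independent of $X_{-j}$. Proposition 1(ii) therefore implies
$$\nabla b(z)=\sum_j\mathsf E_z(\phi_jS_j).$$
By the Cauchy–Schwarz inequality, $|\nabla b(z)|^2\le Ad\sum_j\mathsf E_z\phi_j^2$. Thus $\|\nabla b\|^2\le Ad\,\|\psi\|_{\rm Sh}^2$. Using (S7),
$$\sum_{k=1}^d\frac{V_k}k=\operatorname{Cov}(m,w)=\operatorname{Cov}\{\psi(Z),b(Z)\}\lesssim2^{-\ell}\sqrt d\,\|\psi\|_{\rm Sh}.$$

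By (S7) and (S9), $V_k\gtrsim1$ for all $k\ge C4^\ell$. If $C_0$ is large enough, the left side is therefore $\gtrsim\log(d4^{-\ell})$. We conclude that
$$\|\psi\|_{\rm Sh}^2\gtrsim\frac{4^\ell}d\log^2(d4^{-\ell}).$$
Insert the $\asymp h^{-r}$ wavelets of level $J$ into (S8). Since $h^{-r}/n=h^{2\beta}$, this gives the lower bound on $R_n$. A fixed multiple of one wavelet of level $\ell_0$ gives $R_0\gtrsim d^{-1}\log^2d$. Since $V_d\gtrsim1$ for each $\psi\in\mathcal B$, the minimax MISE for $m$ is $\gtrsim h^{2\beta}$.

*Upper bounds.* The bound on $R_0$ follows from (S9) and (S2) with $K=1$.

For $u=\theta^\top\Psi$, Assumption 1(iii) and (S4) give
$$\theta^\top\Gamma\theta=\|u\|^2-\mathsf E\operatorname{Var}\{u(Z)\mid X\}\ge\Big(c-\frac C{dh^2}\Big)|\theta|^2 .$$
Also $\theta^\top\Gamma\theta\le\|u\|^2$. For large $C_0$, all eigenvalues of $\Gamma$ are thus of order one. Since $\mathsf E(Y^2\mid X)\le1+\sigma^2$,
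$$\mathsf E|\widehat\theta-\mathsf E\widehat\theta|^2\lesssim n^{-1}\operatorname{tr}\Gamma\lesssim h^{2\beta}.$$
The function $(\mathsf E\widehat\theta-\theta_g)^\top\bar\Psi$ is the $L^2(P_X)$ projection of $\mathsf E\{(g-\Pi g)(Z)\mid X\}$ onto the span of $\bar\Psi$. Hence $|\mathsf E\widehat\theta-\theta_g|\lesssim h^\beta$ by (S5).

Put $a=h^\beta+|\widehat\theta-\theta_g|$, so that $\mathsf Ea^2\lesssim h^{2\beta}$. By (S4) and (S5), the error $u=\widehat g-g$ satisfies $\|u\|\lesssim a$ and $\|\nabla u\|\lesssim a/h$. The first bound gives the regression rate, because conditional expectation is a contraction. Both together, with (S9) and (S2) for $K=h^{-2}$, give
$$\mathsf E\|\widehat g-g\|_{\rm Sh}^2\lesssim h^{2\beta}\,\frac{h^{-2}}d\log^2(2+dh^2).$$
This proves the theorem. ∎

*Verification of Assumption 1 for the models of Section 3.1.* Part (i) is clear. The families are regular exponential families with scores $(X_j-\mathsf E_zX_j)a_j$, and $\operatorname{Var}_zX_j\le1$. This gives (ii).

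On the convex support of $Z$ we have $\operatorname{Var}_zX_j\ge c'>0$. The negative log density of $Z$ given $X_s$ therefore has Hessian $\succeq I+c'\sum_{j\in s}a_ja_j^\top$. By Brascamp and Lieb (1976), a density on a convex set whose negative logarithm has Hessian $\succeq\alpha I$ satisfies $\operatorname{Var}u\le\alpha^{-1}\mathsf E|\nabla u|^2$. Hence
$$\mathsf E\operatorname{Var}\{u(Z)\mid X_s\}\le\frac{\|\nabla u\|^2}{1+c'\lambda_{\min}(\sum_{j\in s}a_ja_j^\top)}.$$
Averaging over $s$ with (S3) gives (iii).

### A.4 Proof of Theorem 3

We use two standard facts about jointly Gaussian vectors (Janson, 1997, Chapter 4). First, conditional expectation preserves each Wiener chaos. Second, suppose that $g=g_q$ has norm one and corresponds to the symmetric unit tensor $T$. Then
$$\operatorname{Var}(m_s)=\langle T,C_s^{\otimes q}T\rangle,\qquad C_s=\operatorname{Cov}\{\mathsf E(Z\mid X_s)\}.$$
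By the first fact, curves of different degrees are orthogonal. It suffices to prove $\|g\|_{\rm Sh}^2\asymp\Lambda(q)$ for $g=g_q$ with $\|g\|=1$ and $q\ge1$.

*Step 1: The sequence $V_k$.* Let $H_s=\sum_{j\in s}U_jU_j^\top$, so that $H_s+H_{N\setminus s}=I$. Gaussian conditioning gives $C_s=\eta(H_s)$, where
$$\eta(x)=\frac{\kappa x}{1+(\kappa-1)x},\qquad\frac{1-x}\kappa\le1-\eta(x)\le\frac{1-x}{\kappa x}\quad(0<x\le1).$$
Since $\eta$ is increasing,
$$\eta\{\lambda_{\min}(H_s)\}^q\le\operatorname{Var}(m_s)\le\eta\{\lambda_{\max}(H_s)\}^q .$$

Apply (S3) with $\mu=1/d$ and $B=A/d$. Using $1-\eta^q\le q(1-\eta)$ and $d/\kappa\ge1/A$, we get
$$1-V_k\le\frac{2qd}{\kappa k}+re^{-k/(8A)}\le\frac Kk,\qquad K=\frac{C_1qd}\kappa\ge1,\tag{S10}$$
for a constant $C_1$. Applying (S3) to the complement of $s$ gives
$$V_{d-t}\le e^{-qt/(2\kappa d)}+re^{-t/(8A)}.\tag{S11}$$
Finally, every $s$ with $|s|=d-t$ satisfies $\lambda_{\min}(H_s)\ge1-At/d$. Therefore
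$$V_{d-t}\ge\frac12\qquad\text{for }0\le t\le\frac d{4A}\min\Big(1,\frac\kappa q\Big).\tag{S12}$$

*Step 2: Upper bound.* For $q\le\kappa$, combine (S10) with (S2).

For $q\ge\kappa$, put $L=\lceil\kappa d/q\rceil$ and use the blocks with endpoints $d,d-L,d-2L,\dots,0$. By (S11), $V_{d-iL}\le(1+r)e^{-i/(8A)}$. The bounds (S1) are then dominated by a geometric series, and
$$\|g\|_{\rm Sh}^2\lesssim\frac Ld\le\frac\kappa q+\frac1d\asymp\Lambda(q).$$
By orthogonality, the upper bound of the theorem now holds for all square integrable links.

*Step 3: The covariance with the potential is large.* By (S12), $\sum_kV_k/k\ge(8A)^{-1}\min(1,\kappa/q)$. By (S10), $V_k\ge1/2$ for $k\ge2K$, so the sum is also at least $\frac12\log\{\kappa/(3C_1q)\}$. Together these give
$$\operatorname{Cov}(m,w)\gtrsim\log(1+\kappa/q).\tag{S13}$$

*Step 4: The covariance is controlled by the curves.* Represent $X=\sqrt{\kappa-1}\,UW+\xi$, with independent $W\sim N(0,I_r)$ and $\xi\sim N(0,I_d)$. Then
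$$Z=\sqrt{1-1/\kappa}\;W+\kappa^{-1/2}U^\top\xi .$$
Put $b(W)=\mathsf E(w\mid W)$ and decompose
$$\operatorname{Cov}(m,w)=\operatorname{Cov}\{\mathsf E(m\mid W),b\}+\mathsf E\operatorname{Cov}(m,w\mid W).$$

For the first term, Gaussian differentiation and Proposition 1(ii) give
$$\nabla b=\sqrt{\kappa-1}\sum_jU_j\,\mathsf E(w\xi_j\mid W)=\sqrt{\kappa-1}\sum_jU_j\,\mathsf E(\phi_j\xi_j\mid W).$$
Since $U$ has operator norm one, $\mathsf E|\nabla b|^2\le\kappa\|g\|_{\rm Sh}^2$. The function $b$ lies in the $q$th chaos of $W$, so $\mathsf E|\nabla b|^2=q\operatorname{Var}b$. The first term is thus at most $(\kappa/q)^{1/2}\|g\|_{\rm Sh}$.

For the second term, let $\phi_j^W$ be the Shapley curves of $m$ under the conditional law of $X$ given $W$. They sum to $m-\mathsf E(m\mid W)$. The covariates are conditionally independent, so $\mathsf E(\phi_j^W\mid X_{-j},W)=0$. By Proposition 1(ii),
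$$\mathsf E\operatorname{Cov}(m,w\mid W)=\sum_j\mathsf E(\phi_j^Ww)=\sum_j\mathsf E(\phi_j^W\phi_j)\le\Big\{\sum_j\mathsf E(\phi_j^W)^2\Big\}^{1/2}\|g\|_{\rm Sh}.$$

Given $W$, the function $m$ is a link applied to $U^\top\xi$, so Step 2 with $\kappa=1$ applies to it. By the Hermite addition formula, its part of degree $i$ in $U^\top\xi$ has expected squared norm $\mathsf P(M=i)$, where $M\sim\operatorname{Bin}(q,1/\kappa)$. Since $\mathsf E(1+M)^{-1}\le\kappa/q$,
$$\sum_j\mathsf E(\phi_j^W)^2\lesssim\sum_{i\ge1}\Big(\frac1d+\frac1i\Big)\mathsf P(M=i)\le\frac1d+\frac{2\kappa}q .$$

*Step 5: Lower bound.* Steps 3 and 4 show that
$$\|g\|_{\rm Sh}^2\gtrsim\frac{\log^2(1+\kappa/q)}{\kappa/q+1/d}.$$
Moreover, $\|g\|_{\rm Sh}^2\ge1/d$ by (1). For $q\le\kappa d$ these two bounds give $\|g\|_{\rm Sh}^2\gtrsim\Lambda(q)$. For $q>\kappa d$ we have $\Lambda(q)\le2/d$, and the second bound suffices. ∎

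### A.5 Proof of Theorem 4

The function $\Lambda(t)/t$ is decreasing and $t\Lambda(t)$ is increasing. Hence, for all $t,t'\ge1$,
$$\Lambda(t)\le\Lambda(t')\,(t/t'+t'/t).\tag{S14}$$
For standard normal $Z$ we have $\|u\|_{-1}^2=\sum_{q\ge1}q^{-1}\|u_q\|^2$. Put
$$E_t(u)=t^{-1}\|\nabla u\|^2+t\|u\|_{-1}^2=\sum_{q\ge1}\Big(\frac qt+\frac tq\Big)\|u_q\|^2 .$$
Theorem 3 and (S14), with the Cauchy–Schwarz inequality for the lower bound, give
$$\Lambda(t)\frac{\{\operatorname{Var}u(Z)\}^2}{E_t(u)}\lesssim\|u\|_{\rm Sh}^2\lesssim\Lambda(t)E_t(u).\tag{S15}$$
By (S7), every wavelet of level $\ell$ supported in $Q'$ therefore satisfies $\|\psi\|_{\rm Sh}^2\asymp\Lambda(4^\ell)$.

Since $\Lambda(q)\le q\Lambda(1)$, we also have $\|u\|_{\rm Sh}^2\lesssim\Lambda(1)\|\nabla u\|^2$ for every $u$. This bounds the scaling functions in $\Psi$. Together with one wavelet of level $\ell_0$, it also gives
$$R_0\asymp\Lambda(1)\asymp\kappa^{-1}\log^2(1+\kappa).$$

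The lower bound on $R_n$ now follows from (S8). Shifting the level by $\ell_0$ changes only constants, by (S14).

For the upper bound, the estimator (3) is unbiased for $\theta_g$. For every vector $v$,
$$\operatorname{Var}(v^\top\widehat\theta)\le\frac{1+\sigma^2}n\int\frac{(v^\top\Psi)^2}{f_Z}\,dz\lesssim\frac{|v|^2}n .$$
Consequently,
$$\mathsf E\|\widehat g-\Pi g\|_{\rm Sh}^2\lesssim\frac1n\sum_{\psi\in\Psi}\|\psi\|_{\rm Sh}^2\lesssim\frac1n\sum_{\ell=\ell_0}^J2^{\ell r}\Lambda(4^\ell).$$
By (S5), (S6) and (S15) with $t=4^J$,
$$\|g-\Pi g\|_{\rm Sh}^2\lesssim\Lambda(4^J)h^{2\beta}\asymp n^{-1}2^{Jr}\Lambda(4^J),$$
which is the last term of the same sum.

For $\kappa=1$ we have $\Lambda(t)\asymp1/d+1/t$. Evaluating the geometric sums gives the three cases. ∎

### A.6 Proof of Proposition 5

We may assume $n\ge2$. Split the sample into two halves. On the first half, let $\widehat v$ be the average of $Y_iX_i$, following Brillinger (1982). By Stein's identity its mean is $\alpha U$, with $\alpha=\mathsf Eg'(Z)\ge1/A$. Moreover, $\mathsf E|\widehat v-\alpha U|^2\lesssim d/n$.

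Let $\widehat U$ maximize $\widehat v^\top U'$ over the unit vectors $U'$ allowed by Assumption 2. Since $\widehat v^\top(\widehat U-U)\ge0$,
$$\frac\alpha2|\widehat U-U|^2\le(\widehat v-\alpha U)^\top(\widehat U-U).$$
Hence $\mathsf E|\widehat U-U|^2\lesssim d/n$.

Condition on the first half and put $\widehat Z=\widehat U^\top X$, which is standard normal. Compute (3) on the second half with $\widehat Z$ in place of $Z$, and report the Shapley curves of $\widehat g(\widehat Z)$. The mean of $\widehat g$ is $\Pi\widetilde g$, where $\widetilde g(z)=\mathsf E(Y\mid\widehat Z=z)$. Decompose
$$\widehat g(\widehat Z)-g(Z)=(\widehat g-\Pi\widetilde g)(\widehat Z)+(\Pi g-g)(\widehat Z)+\{\Pi(\widetilde g-g)\}(\widehat Z)+\{g(\widehat Z)-g(Z)\}.$$
The variance and bias bounds of Section A.5, applied with $\widehat U$, show that the first two terms contribute $\lesssim1/n+h^{2\beta}/d$.

For the last two terms, Bessel's inequality on $Q'$, Jensen's inequality and the Lipschitz property of $g$ give
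$$\|\Pi(\widetilde g-g)\|^2\lesssim\|\widetilde g-g\|^2\le\mathsf E\{g(Z)-g(\widehat Z)\}^2\le|\widehat U-U|^2 .$$
By (1), they contribute $\lesssim d/n$ in expectation. ∎

### A.7 Proof of Corollary 6

Apply Theorem 4 with $r=1$ and $h=n^{-1/5}$. The term $1/d$ in $\Lambda$ contributes $\asymp d^{-1}n^{-4/5}$. The remaining summands are
$$n^{-1}\kappa^{-1}8^\ell\log^2(1+\kappa4^{-\ell}).$$
They increase geometrically while $4^\ell\le\kappa$. Afterwards they are of order $n^{-1}\kappa2^{-\ell}$. Their sum is therefore comparable to the summand with $4^\ell\asymp\min(\kappa,n^{2/5})$.

This gives both cases. In the second, $d^{-1}n^{-4/5}$ is absorbed because $\kappa\le5d$. ∎
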